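\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\fpt}{\mathrm{FPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dsw}{d_{\mathrm{swap}}}
\newcommand{\dsp}{d_{\mathrm{Spear}}}
\newcommand{\swid}{\dsw\hbox{-}\mathrm{ID}}
\newcommand{\spid}{\dsp\hbox{-}\mathrm{ID}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{How Well Can We Approximate the Swap Distance\\
Between Elections with Few Voters?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
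We study the isomorphic swap distance between two elections in the
cases where the number of voters is fixed or a matching between the
voters is given. In both cases the isomorphic Spearman distance is
computable in polynomial time and gives a $2$-approximation. We ask if
one can do better, as one can for the special case of the Kemeny
score, which has an approximation scheme.

We show that for every sufficiently large fixed number $n$ of voters,
with or without the voter matching, the distance is $\np$-hard to
approximate within $2-O(\log n/\sqrt{n})$. Thus, unless $\p=\np$, the
best ratio that holds for all $n$ is exactly $2$. We also show that
two voters already make the problem $\np$-complete and $\np$-hard to
approximate within some constant larger than $1$.
\end{abstract}

\section{Introduction}

Consider two ordinal elections, each with $m$ candidates and $n$
voters. Their isomorphic swap distance, introduced by Faliszewski et
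al.~\cite{source}, is the number of swaps of adjacent candidates
needed to make them equal up to the names of the candidates and the
order of the voters. The isomorphic Spearman distance is defined
similarly, but it adds up the displacements of the candidates. By the
Diaconis--Graham inequality~\cite{dg}, the two distances are within a
factor of $2$ of each other.

To compute either distance, one has to find two matchings, one for the
voters and one for the candidates. Faliszewski et al.\ showed that if
both matchings are unknown and the elections are arbitrary, then
neither distance has a constant-factor approximation, unless
\textsc{Graph Isomorphism} is in $\p$. The picture changes when the
voter matching is given, or when there are few enough voters to try
all such matchings. Then the Spearman distance reduces to an
assignment problem, and so the swap distance, although still
$\np$-hard, has a $2$-approximation.

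Is the Spearman distance the best efficiently computable substitute
for the swap distance? There is a good reason to expect that it is
not. The known hardness proof for these cases takes one of the
elections to be unanimous, which gives the \textsc{Kemeny Score}
problem. For that problem the Spearman distance also yields ratio
$2$~\cite{dwork}, but this ratio was improved~\cite{acn}, and
eventually replaced with a polynomial-time approximation scheme
(PTAS)~\cite{kms}. We show that this progress does not extend to the
comparison of two arbitrary elections.

\subsection{Motivation}

We see three reasons to ask this question.

\begin{description}
\item[Choosing a Distance.] The swap distance serves as the reference
  against which other distances between elections are
  judged~\cite{metrics}, and it is tied to measures of diversity and
  polarization~\cite{microscope}. One would like to know how much
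  accuracy must be lost when it is replaced with something tractable.

\item[Elections with the Same Voters.] If a panel ranks one group of
  applicants this year and another group next year, then the voter
  matching is known and only the candidates need to be matched. Such
  panels also tend to be small.

\item[Parameterized Approximation.] Faliszewski et al.~\cite{source}
  mention $\fpt$ approximation as a possible way around their hardness
  results. We determine the best ratio that this approach can give
  when the parameter is the number of voters.
\end{description}

\subsection{Our Contribution}

We prove two results, which Table~\ref{tab} compares with earlier
work. Each holds both with and without a given voter matching.

\begin{enumerate}
\item For every sufficiently large fixed number $n$ of voters, it is
  $\np$-hard to approximate the swap distance within
  $2-O(\log n/\sqrt n)$ (Theorem~\ref{thm:main}). Hence, if
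  $\p\neq\np$, then $2$ is the optimal constant ratio both for
  polynomial-time algorithms that are given the voter matching and for
  algorithms that are $\fpt$ in the number of voters. With enough
  voters, one cannot even tell whether the distance is near the lower
  or the upper end of the interval allowed by the Diaconis--Graham
  inequality.

\item For every fixed $n\geq 2$, the problem is $\np$-complete and has
  no PTAS unless $\p=\np$ (Theorem~\ref{thm:two}). This is the least
  possible number of voters, as all one-voter elections of a given
  size are isomorphic.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
voters & \textsc{Kemeny Score} & $\swid$, known & $\swid$, this paper\\
\midrule
$n=2$ & $\p$ & ratio $2$ & $\np$-complete, no PTAS\\[3pt]
fixed $n\geq3$ & $\np$-complete, & $\np$-complete, & no PTAS; for large $n$,\\
 & PTAS & ratio $2$ & no ratio $2-O(\frac{\log n}{\sqrt n})$\\[3pt]
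any $n$, with & $\np$-complete, & $\np$-complete, & no ratio $2-\varepsilon$\\
voter matching & PTAS & ratio $2$ & \\
\bottomrule
\end{tabular}
\caption{\label{tab}Polynomial-time approximability of the isomorphic
swap distance. Negative statements assume that $\p\neq\np$.}
\end{table}

\subsection{Related Work}

The closest work is that of Faliszewski et al.~\cite{source}. They
obtain $\np$-hardness for four voters from the corresponding result
for \textsc{Kemeny Score}~\cite{dwork}. The recent hardness results
for \textsc{Kemeny Score} with three voters~\cite{peters,madarasi}
extend this to $n=3$. This route cannot reach $n=2$, where each input
vote is a Kemeny ranking, and it cannot rule out a PTAS for any $n$.
We are not aware of earlier work that rules out a PTAS for the swap
distance with a fixed number of voters or with a voter matching. (For
aggregation under the Ulam metric, hardness of approximation is known
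for four rankings~\cite{ulam}.)

Agrawal et al.~\cite{dots} study the $\np$-hard problem of finding a
perfect matching with the fewest crossings in a two-layer drawing of a
bipartite graph. They also count inversions, but their input may
forbid arbitrary pairs from being matched, whereas ours may not.

Our proofs borrow several ideas. Blocks of dummy candidates are used
to restrict matchings in~\cite{source}. Gadgets made of even and odd
subsets come from Cai, F\"urer, and Immerman~\cite{cfi}, and were
applied to approximate graph isomorphism by O'Donnell et
al.~\cite{owwz}. Representing a label by an odd set of labels goes
back to Arora et al.~\cite{abss}, and we make constraint systems
regular by copying variables, in the spirit of
Trevisan~\cite{trevisan}. Our source of hardness is a theorem of
Chan~\cite{chan}.

\section{Preliminaries}

We write $[n]$ for $\{1,\dots,n\}$ and $\avg$ for the arithmetic mean.
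An election $E=(C,V)$ has a set $C$ of candidates and a list
$V=(v_1,\dots,v_n)$ of votes, i.e., linear orders over $C$. The
position of candidate $c$ in vote $v$ is $\pos_v(c)$. For votes $u,v$
over $C$, the swap distance $\dsw(u,v)$ is the number of pairs of
candidates that they order differently (we call such pairs
\emph{inverted}). Equivalently, it is the least number of swaps of
adjacent candidates that turn $u$ into $v$. The Spearman distance is
$\dsp(u,v)=\sum_{c\in C}|\pos_u(c)-\pos_v(c)|$. Diaconis and
Graham~\cite{dg} proved that
\begin{equation}\label{eq:dg}
  \dsw(u,v)\leq\dsp(u,v)\leq 2\dsw(u,v).
\end{equation}

Let $E=(C,V)$ and $E'=(C',V')$ have $m$ candidates and $n$ voters
each. A \emph{candidate matching} is a bijection $\sigma\colon C\to C'$,
which acts on votes by renaming, and a \emph{voter matching} is a
permutation $\nu$ of $[n]$. Following~\cite{source}, we let
\[
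  \swid(E,E')=\min_{\sigma,\nu}\sum_{i=1}^n\dsw(\sigma(v_i),v'_{\nu(i)}),
\]
and we define $\spid$ analogously. The decision problem $\swid$ asks
if this value is at most a given integer. In $\swid$ \textsc{with
Voter Matching}, $\nu$ is a part of the input. By the \emph{cost} of
$\sigma$, denoted $\cost(\sigma)$, we mean the above sum for the
identity voter matching.

An $\alpha$-approximation algorithm outputs a number between the
optimum and $\alpha$ times the optimum. Our hardness results do not
require it to output any matchings. The following upper bound is
implicit in~\cite{source}.

\begin{proposition}[\cite{source}]\label{pro:upper}
There is a polynomial-time $2$-approximation algorithm for $\swid$
\textsc{with Voter Matching}, and a $2$-approximation algorithm for
$\swid$ with running time $n!\cdot\mathrm{poly}(m,n)$.
\end{proposition}
\begin{proof}
For a fixed $\nu$, the Spearman distance is the minimum weight of a
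perfect matching between $C$ and $C'$, where $(c,c')$ has weight
$\sum_i|\pos_{v_i}(c)-\pos_{v'_{\nu(i)}}(c')|$. We compute it for the
given $\nu$, or minimize it over all $\nu$, and apply~\eqref{eq:dg}.
\end{proof}

\section{Elections Divided into Blocks}

In this section we prepare two tools that both reductions use. The
first is a pattern in which swaps become cheaper when many candidates
move together.

\begin{example}\label{ex:discount}
Take the vote
$a_1\succ\dots\succ a_\Delta\succ b_1\succ\dots\succ b_\Delta$ and
exchange $a_h$ with $b_h$ for $p$ of the indices $h$. Each exchanged
pair becomes inverted. For $h\neq h'$, there are two inversions
between $\{a_h,b_h\}$ and $\{a_{h'},b_{h'}\}$ if at least one of these
pairs is exchanged, and none otherwise. So the swap distance from the
original vote is
\[
  p+2\binom p2+2p(\Delta-p)=p(2\Delta-p),
\]
whereas the Spearman distance is $2p\Delta$. As $p$ grows from $1$ to
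$\Delta$, their ratio falls from nearly $1$ to $1/2$.
\end{example}

The second tool lets us fix the voter matching and confine the
candidates to chosen parts of the votes. Since we aim for a tight
ratio, it is important that this adds nothing to the distance.

\begin{definition}
A \emph{blocked pair} consists of two elections with $m$ candidates
and $n$ voters and, for each $i\in[n]$, a partition of the positions
$[m]$ into intervals, called the \emph{blocks} of vote $i$. A
candidate matching $\sigma$ is \emph{admissible} if for each candidate
$c$ and each $i$, the positions $\pos_{v_i}(c)$ and
$\pos_{v'_i}(\sigma(c))$ are in the same block of vote $i$. We require
that an admissible matching exists. The \emph{value} of the pair is
the least cost of such a matching.
\end{definition}

We describe blocked pairs by listing the contents of the blocks. The
blocks of a vote come in an arbitrary order, the same in both
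elections.

\begin{proposition}\label{pro:blocks}
Given a blocked pair with $n\geq2$ voters, one can compute in
polynomial time two elections $F,F'$ with $n$ voters such that
$\swid(F,F')$ equals the value of the pair and is attained with the
identity voter matching.
\end{proposition}
\begin{proof}
Let the pair consist of $E=(C,V)$ and $E'=(C',V')$, and let $K=nm^2$,
which bounds its value. By adding empty blocks, we assume that each
vote has exactly $m$ blocks. Let $W_{i,1},\dots,W_{i,m}$ be the
corresponding parts of $v_i$.

We introduce disjoint sets of dummy candidates, each with a fixed
internal order: sets $D_1,\dots,D_m$ and $G_1,\dots,G_m$ of size $K$,
sets $P_1,\dots,P_n$ of size $2K+1$, and sets $Q_1,\dots,Q_n$ of size
$4K+2$. The \emph{tail} $T_i$ is the order
$(P_1\cup Q_1)\succ\dots\succ(P_n\cup Q_n)$ in which $P_i\succ Q_i$,
and $Q_j\succ P_j$ for $j\neq i$. Election $F$ has votes
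\begin{align*}
 w_1&\colon W_{1,1}\succ D_1\succ\dots\succ W_{1,m}\succ D_m
      \succ G_1\succ\dots\succ G_m\succ T_1,\\
 w_i&\colon W_{i,1}\succ G_1\succ\dots\succ W_{i,m}\succ G_m
      \succ D_1\succ\dots\succ D_m\succ T_i\qquad(i\geq2).
\end{align*}
We form the votes $w'_i$ of $F'$ from $E'$ in the same way, using the
same dummies. Each dummy has the same position in $w_i$ as in $w'_i$.

If we extend an admissible matching by mapping every dummy to itself,
then no pair that includes a dummy is inverted. So the identity voter
matching gives a distance of at most the value of the pair.

Conversely, let $\sigma$ and $\nu$ be optimal for $F$ and $F'$. They
require at most $K$ swaps, so for every candidate $c$ and every $i$ we
have
\begin{equation}\label{eq:near}
  |\pos_{w_i}(c)-\pos_{w'_{\nu(i)}}(\sigma(c))|\leq K.
\end{equation}
We first show that $\nu$ is the identity. Fix $j\in[n]$ and let $c$ be
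the middle member of $P_j$. The set $P_j\cup Q_j$ occupies the same
positions in all the votes, and $c$ always has at least $K$ of its
members on each side. Hence $\sigma(c)\in P_j\cup Q_j$. Take any
$i\neq j$. As $\pos_{w_i}(c)-\pos_{w_j}(c)=4K+2$,
inequality~\eqref{eq:near} gives
\[
  \pos_{w'_{\nu(i)}}(\sigma(c))-\pos_{w'_{\nu(j)}}(\sigma(c))\geq 2K+2.
\]
The positions of a member of $Q_j$ differ by at most $2K+1$, so
$\sigma(c)\in P_j$. A member of $P_j$ takes two positions, and takes
the smaller one only in $w'_j$. Thus $\nu(j)=j$.

Now let $c\in C$. In $w_1$, the set $D_m$ separates $c$ from
$G_1,\dots,G_m$ and from the tail, so by~\eqref{eq:near} these do not
contain $\sigma(c)$. In $w_2$, the set $G_m$ separates $c$ from
$D_1,\dots,D_m$, so neither do they. Hence $\sigma(C)=C'$. Distinct
blocks are separated by at least $K$ dummies, so the restriction of
$\sigma$ to $C$ is admissible. Its cost counts only some of the pairs
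that $\sigma$ inverts, and so the value of the blocked pair is at most
$\swid(F,F')$.
\end{proof}

\section{Complexity for Two Voters}

We start with the smallest nontrivial number of voters. We use the
following result of Berman and Karpinski~\cite{bk}: There is a constant
$\gamma>0$ such that, given a $3$-regular graph with $N$ edges and an
integer $\kappa$, it is $\np$-hard to tell if its maximum cut has at
least $\kappa$ edges or fewer than $\kappa-\gamma N$ edges.

\begin{theorem}\label{thm:two}
For every fixed $n\geq2$, both $\swid$ and $\swid$ \textsc{with Voter
Matching} are $\np$-complete for elections with $n$ voters, and are
$\np$-hard to approximate within $1+\gamma/(n+12)$.
\end{theorem}
\begin{proof}
Both problems are in $\np$, with the matchings as certificates. For
hardness, take a $3$-regular graph and replace each edge with two
parallel ones, a red one and a blue one. Let $H$ be the resulting
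$6$-regular multigraph, let $M$ be its number of edges, and let
$\mathrm{mc}(H)$ be the size of its maximum cut. We will build a
blocked pair whose value is
\begin{equation}\label{eq:cutvalue}
  (n+12)M-\mathrm{mc}(H).
\end{equation}
For $k=(n+12)M-2\kappa$, it is then $\np$-hard to tell if this value is
at most $k$ or greater than $k+\gamma M$. Since $k\leq(n+12)M$, the
theorem follows by Proposition~\ref{pro:blocks}.

\paragraph{Construction.}
A \emph{half-edge} is a pair of an edge and one of its endpoints. Both
elections have candidates $a_h,b_h$ for each half-edge $h$, and
candidates $y_e,z_e$ for each edge $e$. The votes are as follows:
\begin{enumerate}
\item Vote $1$ is the same in both elections. For each vertex, with
  half-edges $h_1,\dots,h_6$, it has the block
  \[
    a_{h_1}\succ\dots\succ a_{h_6}\succ b_{h_1}\succ\dots\succ b_{h_6}.
  \]
  Each $y_e$ and each $z_e$ forms its own block.
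\item Vote $2$ has a block for each edge $e$. If $h,h'$ are the
  half-edges of $e$, then this block is
  \begin{align*}
   &a_h\succ a_{h'}\succ y_e\succ z_e\succ b_h\succ b_{h'}&&\text{in }E,\\
   &b_{h'}\succ b_h\succ y_e\succ z_e\succ a_{h'}\succ a_h&&\text{in }E'.
  \end{align*}
\item In each vote $i\geq3$, the blocks are the sets $\{a_h,b_h\}$,
  $\{y_e\}$, and $\{z_e\}$. In $E$ we always have $a_h\succ b_h$. In
  $E'$ we have $b_h\succ a_h$ exactly if $h$ is blue and $i$ is odd,
  or $h$ is red and $i$ is even.
\end{enumerate}
The block of a vertex and the block of an incident edge share exactly
one set $\{a_h,b_h\}$. Thus the admissible matchings are those that
fix all $y_e,z_e$ and, for each $h$, either fix $a_h,b_h$ (we write
$s_h=0$) or exchange them ($s_h=1$). For a vertex $x$, let $p_x$ be
the sum of $s_h$ over its half-edges. An edge is \emph{split} if its
two half-edges have different values.

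\paragraph{Cost of a Matching.}
By Example~\ref{ex:discount}, the block of vertex $x$ contributes
$p_x(12-p_x)=6p_x+p_x(6-p_x)$.

Consider the block of edge $e$. If $s_h=0$, then $a_h$ and $b_h$ are
inverted with each other and with $y_e$ and $z_e$, which gives five
inversions. If $s_h=1$, then none of these pairs is inverted. The same
holds for $h'$. Between $\{a_h,b_h\}$ and $\{a_{h'},b_{h'}\}$ there
are four inversions if $s_h=s_{h'}=0$, and two in each of the other
three cases. So the block contributes $14$, $7$, or $2$ when
$s_h+s_{h'}$ is $0$, $1$, or $2$, respectively. This is
$14-6(s_h+s_{h'})$, decreased by one if $e$ is split.

Let $\delta_x$ be the sum of $s_h$ over the three red half-edges of
$x$, minus the sum over the three blue ones. In a vote $i\geq3$, the
half-edges of $x$ contribute $3+\delta_x$ if $i$ is odd, and
$3-\delta_x$ if $i$ is even. There are $M/3$ vertices, and the terms
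$6p_x$ cancel with the terms $-6(s_h+s_{h'})$. Hence, for
$\theta=n\bmod 2$, the total cost is
\begin{equation}\label{eq:twocost}
 (n+12)M+\sum_x\bigl(p_x(6-p_x)+\theta\delta_x\bigr)-\#\{\text{split edges}\}.
\end{equation}

\paragraph{Optimal Matchings Correspond to Cuts.}
Given a maximum cut, set $s_h=0$ at the vertices on one side and
$s_h=1$ at the others. The sum in~\eqref{eq:twocost} vanishes, and the
cost is~\eqref{eq:cutvalue}.

Conversely, take any admissible matching and let
$o_x=\min(p_x,6-p_x)$. We have $p_x(6-p_x)\geq3o_x$ and
$|\delta_x|\leq o_x$, so the sum in~\eqref{eq:twocost} is at least
$2\sum_xo_x$. By changing $\sum_xo_x$ of the values $s_h$ we can make
them constant at each vertex, so at most $\mathrm{mc}(H)+\sum_xo_x$
edges are split. Thus the cost is at least~\eqref{eq:cutvalue}.
\end{proof}

Every two-voter election is single-crossing, so the theorem also
applies to this domain, in which \textsc{Kemeny Score} is easy. The
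case $n=2$ can also be stated without elections.

\begin{corollary}
Given two permutation matrices of the same size, it is $\np$-hard to
approximate within $1+\gamma/14$ the least number of exchanges of
adjacent rows or adjacent columns that turn one into the other.
\end{corollary}
\begin{proof}
Represent a two-voter election by the matrix with ones at the entries
$(\pos_{v_1}(c),\pos_{v_2}(c))$. Swaps in $v_1$ exchange adjacent rows
and swaps in $v_2$ exchange adjacent columns. Two elections have the
same matrix exactly if they differ only in the names of the
candidates. So this problem is $\swid$ \textsc{with Voter Matching}
for $n=2$.
\end{proof}

\section{Approximability}

We now show that the ratio in Proposition~\ref{pro:upper} is optimal.
We first introduce the problem that we reduce from, then we give the
reduction, and finally we draw its consequences.

\subsection{Line Systems}

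Fix a prime $q\geq7$. Let $\F$ be the field with $q$ elements, and let
$L$ be the set of the $q^2$ affine functions $\ell\colon\F\to\F$. We
refer to these functions as \emph{lines} and to their arguments as
\emph{columns}. Two distinct lines agree in at most one column.

\begin{definition}
A \emph{line system} consists of disjoint sets of variables $X_j$, one
for each column $j$, and a list $U$ of constraints. Each constraint
$u$ specifies, for each column $j$, a variable $x_{u,j}\in X_j$ and a
shift $b_{u,j}\in\F$. For an assignment $f$ of elements of $\F$ to the
variables, let
\[
 \agr(f,u)=\max_{\ell\in L}\bigl|\{j\in\F: f(x_{u,j})=\ell(j)+b_{u,j}\}\bigr|.
\]
We say that $f$ \emph{satisfies} $u$ if $\agr(f,u)=q$. The system is
\emph{$\Delta$-regular} if each variable occurs in exactly $\Delta$
constraints.
\end{definition}

The set $L$ is a subgroup of $\F^q$, and the values of a uniformly
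random line in any two columns are uniform and independent. Chan's
main theorem says that for each such subgroup it is $\np$-hard to beat
a random assignment, even on almost satisfiable instances. His
instances are games with one player per coordinate, i.e., each
coordinate has its own variables, as above. For $L$, the theorem reads
as follows.\footnote{Chan presents an instance as a distribution over
constraints. By rounding the probabilities and repeating constraints,
we get a list of polynomial length, while changing the satisfied
fraction by an arbitrarily small constant.}

\begin{theorem}[Chan~\cite{chan}]\label{thm:chan}
For every fixed $q$ as above and every $\eta>0$, it is $\np$-hard to
distinguish line systems where some assignment satisfies at least a
$1-\eta$ fraction of the constraints from those where each assignment
satisfies at most a $q^{2-q}+\eta$ fraction.
\end{theorem}

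We need a version that is regular and that bounds partial agreement.
Let $t$ be the least integer such that $t!\geq2q^3$. Note that
$t\leq q$ and $t=O(\log q)$.

\begin{proposition}\label{pro:lines}
For every fixed prime $q\geq7$ and positive integer $\Delta_0$, given
a $\Delta$-regular line system with $\Delta\geq\Delta_0$, it is
$\np$-hard to distinguish the following cases:
\begin{description}
\item[Yes.] Some assignment satisfies at least a $1-1/q$ fraction of
  the constraints.
\item[No.] Every assignment $f$ has $\avg_{u\in U}\agr(f,u)\leq t+1$.
\end{description}
\end{proposition}
\begin{proof}
We apply Theorem~\ref{thm:chan} with $\eta=q^{2-q}\leq1/q$. Consider a
system of the second kind, an assignment $f$, and a set $J$ of $t$
columns. Let $p_J$ be the fraction of constraints $u$ for which some
line $\ell$ has $f(x_{u,j})=\ell(j)+b_{u,j}$ for all $j\in J$. If we
give independent uniform values to the variables of the other columns,
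then each such constraint becomes satisfied with probability at least
$q^{t-q}$. Hence $p_Jq^{t-q}\leq2q^{2-q}$, i.e., $p_J\leq2q^{2-t}$.
The fraction of constraints with $\agr(f,u)\geq t$ is therefore at
most
\[
  \binom qt\cdot2q^{2-t}\leq\frac{2q^2}{t!}\leq\frac1q,
\]
and so $\avg_u\agr(f,u)\leq(t-1)+q\cdot\frac1q=t$.

It remains to make the system regular. Let $T=\max(\Delta_0,q^2|U|)$
and discard unused variables. If variable $x$ occurs in $d_x$
constraints, then we replace it with copies $(x,r)$, where
$r\in\mathbb{Z}_{d_x}$, and we fix a bijection $r_x$ from these
constraints to $\mathbb{Z}_{d_x}$. For each $u\in U$ and each
$\tau\in[T]^{\F}$, we form a constraint with the shifts of $u$, whose
variable in column $j$ is $(x,r_x(u)+\tau_j)$ for $x=x_{u,j}$. For a
given copy and a given $\tau$, exactly one $u$ leads to a constraint
with this copy. So the new system is $T^q$-regular, and its size is
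polynomial because $q$ is fixed.

Giving all copies of $x$ the value of $x$ preserves the fraction of
satisfied constraints, which settles the Yes case. For the No case,
let $f'$ be an assignment to the copies, and let $f(x)$ be the value
of a uniformly random copy of $x$, chosen independently for each $x$.
For a fixed $u$ and a uniform $\tau$, the $q$ copies used by
constraint $(u,\tau)$ are independent, and each is within total
variation distance $|U|/T\leq q^{-2}$ of a uniform copy. Their joint
distribution is thus within $1/q$ of the uniform one. As agreement
lies in $[0,q]$, the average agreement of $f'$ exceeds the expected
average agreement of $f$ by at most $1$. So it is at most $t+1$.
\end{proof}

\subsection{Hardness of Approximation}

\begin{theorem}\label{thm:main}
There are constants $\beta$ and $n_0$ such that for every fixed
$n\geq n_0$, given two elections with $n$ voters and a positive
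integer $k$, it is $\np$-hard to tell if their isomorphic swap
distance is at most $k$ or greater than
\[
  \Bigl(2-\frac{\beta\log n}{\sqrt n}\Bigr)k.
\]
The same holds when the voter matching is given.
\end{theorem}
\begin{proof}
Let $q$ be the largest prime such that $3q^2+1\leq n$. By Bertrand's
postulate, $q=\Theta(\sqrt n)$, and we take $n_0$ large enough that
$q\geq7$. We reduce from the problem in Proposition~\ref{pro:lines},
with $\Delta_0=2n$. By Proposition~\ref{pro:blocks}, it suffices to
construct a blocked pair whose value has the required gap. Fix a
$\Delta$-regular line system and a linear order on its list $U$ of
constraints.

\paragraph{Construction.}
For each constraint $u$, election $E$ has a \emph{cluster} $C_u$ of
candidates and election $E'$ has a cluster $C'_u$, where
\[
 C_u=\{(u,S):S\subseteq L,\ |S|\text{ even}\},\qquad
 C'_u=\{(u,S):S\subseteq L,\ |S|\text{ odd}\}.
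\]
There are no other candidates. Each cluster has size $g=2^{q^2-1}$,
which is a constant.

The first $3q^2$ votes correspond to \emph{tests}. A test $i$ has a
column and, for each constraint $u$, a set of lines $R_{i,u}$. There
are two kinds of tests:
\begin{enumerate}
\item For each $(j,a)\in\F^2$ there is a \emph{point test}, with
  column $j$ and with $R_{i,u}=\{\ell\in L:\ell(j)+b_{u,j}=a\}$.
\item For each $\ell\in L$ there are two identical \emph{line tests},
  with column $0$ and with $R_{i,u}=\{\ell\}$.
\end{enumerate}
The \emph{bit} of candidate $(u,S)$ in test $i$ is
$|S\cap R_{i,u}|\bmod2$. In each cluster, exactly half of the
candidates have bit $0$. Indeed, toggling the membership in $S$ of one
line from $R_{i,u}$ and one line from outside of it changes the bit
and keeps the parity of $|S|$.

The vote for a test with column $j$ has one block for each variable
$x\in X_j$. Let $u_1<\dots<u_\Delta$ be the constraints that contain
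$x$. In $E$, this block is
\[
  C^0_{u_1}\succ\dots\succ C^0_{u_\Delta}\succ
  C^1_{u_1}\succ\dots\succ C^1_{u_\Delta},
\]
where $C^0_u$ and $C^1_u$ consist of the members of $C_u$ with bits
$0$ and $1$ in this test, in any order. In $E'$, the block is formed
in the same way from the clusters $C'_u$.

Each of the remaining $n-3q^2\geq1$ votes has one block for each
constraint $u$, which holds $C_u$ in $E$ and $C'_u$ in $E'$, in any
order. Consequently, a matching is admissible exactly if it maps each
$C_u$ onto $C'_u$. The construction takes polynomial time.

For an admissible $\sigma$ and a candidate $c=(u,S)$ with
$\sigma(c)=(u,S')$, let $\partial(c)$ be the symmetric difference of
$S$ and $S'$. This set has odd size. We say that $c$ \emph{flips} test
$i$ if $c$ and $\sigma(c)$ have different bits in it, i.e., if
$|\partial(c)\cap R_{i,u}|$ is odd.

\paragraph{Intuition.}
The natural way to match $C_u$ with $C'_u$ is to pick a line and
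toggle it in every set. The cluster then flips one point test in each
column, and thereby proposes a value for each variable of $u$. As in
Example~\ref{ex:discount}, clusters that flip the same test in the
same block share the cost. If nearly all proposals for each variable
agree, then the flips come at about half price. If agreement is rare,
then there is almost no discount. The line tests ensure that toggling
many lines does not help.

\paragraph{Cost of a Matching.}
Let $\sigma$ be admissible and let $\varphi(\rho)=2\rho-\rho^2$. For a
block $B$ of test $i$, let $\rho_B$ be the fraction of its candidates
in $E$ that flip $i$. Define
\[
 \Phi(\sigma)=\sum_{\text{tests }i}\ \avg_{\text{blocks $B$ of }i}\varphi(\rho_B),
 \qquad Z=\frac{g^2\Delta|U|}{4}.
\]
We claim that
\begin{equation}\label{eq:cost}
  |\cost(\sigma)-Z\,\Phi(\sigma)|\leq Z.
\end{equation}

Fix a block $B$ of a test. For a cluster $C_u$ in $B$, let $\rho_u$ be
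the fraction of its members that flip this test. The bits are balanced
in both $C_u$ and $C'_u$, so equally many members change from $0$ to
$1$ as from $1$ to $0$. Thus each of $C^0_u$ and $C^1_u$ has exactly
$(1-\rho_u)g/2$ members that keep their bit.

Take constraints $u<u'$ from this block and a pair
$(c,c')\in C_u\times C_{u'}$. Candidate $c'$ precedes $c$ exactly if
$c$ has bit $1$ and $c'$ has bit $0$, and the same rule applies to
their images. This condition holds for $g^2/4$ pairs before applying
$\sigma$, for $g^2/4$ pairs afterwards, and for
$(1-\rho_u)(1-\rho_{u'})g^2/4$ pairs on both occasions. So the number
of inversions between the two clusters is
\[
  \frac{g^2}{2}\,(\rho_u+\rho_{u'}-\rho_u\rho_{u'}).
\]
As $\rho_B$ is the mean of the values $\rho_u$, summing over all
$u<u'$ in the block gives
\[
  \frac{g^2}{4}\Bigl(\Delta^2\varphi(\rho_B)-\sum_u\varphi(\rho_u)\Bigr).
\]
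Each test has $|U|/\Delta$ blocks, so the terms
$g^2\Delta^2\varphi(\rho_B)/4$ add up to $Z\,\Phi(\sigma)$. It remains
to account for the terms $-g^2\varphi(\rho_u)/4$ and for the
inversions within clusters. For each cluster and each of the $n$
votes, these amount to between $-g^2/4$ and $g^2/2$. The total error
is thus at most $n|U|g^2/2=2nZ/\Delta\leq Z$, which
proves~\eqref{eq:cost}.

Below, for $x\in X_j$ and $a\in\F$, we write $(x,a)$ for the block of
variable $x$ in the point test $(j,a)$.

\paragraph{A Good Assignment Implies Small Distance.}
Suppose that $f$ satisfies at least a $1-1/q$ fraction of the
constraints. For each satisfied $u$, let $\ell_u$ be a line that
witnesses this, and for each other $u$, let $\ell_u$ be any line. Let
$\sigma$ be the admissible matching with $\partial(c)=\{\ell_u\}$ for
all $c\in C_u$.

Each candidate flips two line tests and $\varphi(\rho)\leq2\rho$, so
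the line tests contribute at most $4$ to $\Phi(\sigma)$. Each
candidate also flips exactly one point test in each column, so
$\sum_a\rho_{(x,a)}=1$ for every variable $x$. Let $\eta_x$ be the
fraction of unsatisfied constraints among those that contain $x$. Then
$\rho_{(x,f(x))}\geq1-\eta_x$, and hence
\[
 \sum_a\varphi(\rho_{(x,a)})=2-\sum_a\rho_{(x,a)}^2
 \leq2-(1-\eta_x)^2\leq1+2\eta_x.
\]
By regularity, the mean of $\eta_x$ over each $X_j$ is at most $1/q$.
So the point tests contribute at most $q+2$, and~\eqref{eq:cost} gives
\begin{equation}\label{eq:yes}
  \cost(\sigma)\leq(q+7)Z.
\end{equation}

\paragraph{Low Agreement Implies Large Distance.}
Now assume that we are in the No case, and let $\sigma$ be any
admissible matching. Call a candidate $c$ of $E$ \emph{simple} if
$|\partial(c)|=1$, and \emph{compound} otherwise. A simple candidate
flips exactly one point test in each column.

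We claim that a compound candidate $c\in C_u$ flips at least $3q$
tests. Let $d=|\partial(c)|\geq3$. The candidate flips $2d$ line
tests. The sets $R_{i,u}$ of the point tests of a single column
partition $L$, and $d$ is odd, so $c$ flips at least one point test in
each column. This proves the claim for $d\geq q$. If $3\leq d\leq q$,
then each line from $\partial(c)$ differs from all the other lines of
$\partial(c)$ in at least $q-d+1$ columns. Each such line and column
give a distinct flipped point test. Thus the number of flipped tests
is at least
\[
  d(q-d+1)+2d=3q+(d-3)(q-d)\geq3q.
\]

For each block $B$ of a test, write $\rho_B=\lambda_B+\mu_B$, where
$\lambda_B$ accounts for the simple candidates and $\mu_B$ for the
compound ones. For nonnegative $\lambda,\mu$ with $\lambda+\mu\leq1$,
we have
\begin{align*}
 \varphi(\lambda+\mu)&=2\lambda-\lambda^2+\mu(2-2\lambda-\mu)\\
  &\geq2\lambda-\lambda^2+\mu-\mu\lambda
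  \ \geq\ 2\lambda+\tfrac23\mu-2\lambda^2,
\end{align*}
where the last step uses
$\mu\lambda\leq\mu(\frac14+\lambda^2)\leq\frac13\mu+\lambda^2$. We
apply this bound to the point tests, and we apply
$\varphi(\rho_B)\geq\rho_B\geq\frac23\mu_B$ to the line tests. If
$\alpha$ is the fraction of simple candidates, then we obtain
\begin{equation}\label{eq:gamma}
 \Phi(\sigma)\geq2q\alpha+\tfrac23\cdot3q(1-\alpha)-2\Gamma=2q-2\Gamma,
\end{equation}
where
\[
 \Gamma=\sum_{j\in\F}\ \avg_{x\in X_j}\ \sum_{a\in\F}\lambda_{(x,a)}^2.
\]

We bound $\Gamma$ by turning $\sigma$ into an assignment. For each
variable $x$ we have $\sum_a\lambda_{(x,a)}\leq1$, so there is a
random assignment $f$ with $\Pr[f(x)=a]\geq\lambda_{(x,a)}$ for all
$x$ and $a$. Independently, draw a uniform candidate $c$ of $E$, and
let $C_u$ be its cluster. If $\partial(c)=\{\ell\}$, then let $Y$ be
the number of columns $j$ with $f(x_{u,j})=\ell(j)+b_{u,j}$. If $c$ is
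compound, then let $Y=0$. Since $Y\leq\agr(f,u)$ and $u$ is uniform in
$U$, we have $\mathbb{E}[Y]\leq t+1$.

On the other hand, fix a column $j$. By regularity, $x_{u,j}$ is
uniform in $X_j$. Conditioned on $x_{u,j}=x$, the probability that $c$
is simple and its line has $\ell(j)+b_{u,j}=a$ is exactly
$\lambda_{(x,a)}$. So column $j$ is counted in $Y$ with probability at
least $\avg_{x\in X_j}\sum_a\lambda_{(x,a)}^2$. It follows that
$\Gamma\leq\mathbb{E}[Y]\leq t+1$. By~\eqref{eq:cost}
and~\eqref{eq:gamma},
\begin{equation}\label{eq:no}
  \cost(\sigma)\geq(2q-2t-3)Z.
\end{equation}

Finally, let $k=(q+7)Z$. The ratio between the bounds
in~\eqref{eq:no} and~\eqref{eq:yes} is
\[
  \frac{2q-2t-3}{q+7}=2-\frac{2t+17}{q+7}.
\]
As $q=\Theta(\sqrt n)$ and $t=O(\log q)$, this exceeds
$2-\beta\log n/\sqrt n$ for a suitable absolute constant $\beta$.
\end{proof}

\subsection{Consequences}

For each $\varepsilon>0$, Theorem~\ref{thm:main} gives a gap of
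$2-\varepsilon$ for a number of voters that depends only on
$\varepsilon$. So the lower bound applies to every algorithm that runs
in polynomial time for each fixed number of voters, and it matches
both parts of Proposition~\ref{pro:upper}.

\begin{corollary}
Assume that $\p\neq\np$ and let $\varepsilon>0$. Neither $\swid$ nor
$\swid$ \textsc{with Voter Matching} has a
$(2-\varepsilon)$-approximation algorithm with running time
$h(n)\cdot m^{h(n)}$, for any function $h$. In particular, $2$ is the
optimal constant ratio for $\swid$ \textsc{with Voter Matching} in
polynomial time, and for $\swid$ in $\fpt$ time with respect to the
number of voters.
\end{corollary}

By~\eqref{eq:dg}, the swap distance lies between one half of the
Spearman distance and all of it. In the worst case, an efficient
algorithm can hardly narrow this interval at all.

\begin{corollary}
Assume that $\p\neq\np$. For each $\varepsilon\in(0,1/4)$ there is an
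$n$ such that no polynomial-time algorithm, given two nonisomorphic
elections with $n$ voters, distinguishes the case
$\swid\leq(\frac12+\varepsilon)\cdot\spid$ from the case
$\swid\geq(1-\varepsilon)\cdot\spid$.
\end{corollary}
\begin{proof}
Choose $n$ for which the gap in Theorem~\ref{thm:main} is at least
$r=2-2\varepsilon$. Given an instance with threshold $k$, we compute
the isomorphic Spearman distance $s$ in polynomial time. If $s<rk$ or
$s>2k$, then~\eqref{eq:dg} tells us which case of the theorem holds.
Otherwise $s>0$, and the swap distance is either at most
$k\leq s/r\leq(\frac12+\varepsilon)s$ or at least
$rk\geq(1-\varepsilon)s$. An algorithm that separates these two cases
would thus solve an $\np$-hard problem.
\end{proof}

\section{Conclusions}

We asked if the Spearman distance is the best tractable substitute for
the isomorphic swap distance when the voters are few or already
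matched. If $\p\neq\np$ and we want one worst-case ratio for all
numbers of voters, then it is. Moreover, two voters suffice to rule
out both exact polynomial-time algorithms and approximation schemes.
In both respects, comparing two elections is harder than aggregating
the votes of one.

We have not determined the best ratio for any particular $n\geq2$. For
large $n$ it lies between $2-O(\log n/\sqrt n)$ and $2$, and even for
two voters we do not know if a constant ratio below $2$ is possible.
Further, our hard instances have many candidates, and their distances
are small compared to the largest possible ones. So our results do not
rule out good approximations for elections that are far apart, or for
those drawn from standard statistical models. It would also be
interesting to know if the factor of $2$ can be improved for
single-peaked elections.

\end{document}
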